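\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{How Fast Does Open Source Settle?\\ A Smoothed Analysis of the AI Race}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Smoothed Analysis of the AI Race}
\institute{}
\maketitle

\begin{abstract}
AI development teams revise their open-source decisions in response to one another. We ask how long this can go on in the winner-takes-all race of Mladenovic, Courville and Gidel. Suppose that there are $n$ teams, that gains lie in $[-1,1]$, and that the spillover between every ordered pair of teams is drawn independently from an arbitrary density bounded by $\phi$. We prove that the longest sequence of profitable switches between open and closed source has expected length $O(\phi n^{22})$, even if the baseline positions, the starting profile and the order of moves are chosen after the draw. Uncoordinated teams therefore reach an exact pure Nash equilibrium in smoothed polynomial time. The proof rests on a general theorem about near-ties among random linear functions. That theorem also gives a smoothed polynomial bound, under every pivot rule, for local search that changes a constant number of bits per step on any objective assembled from polynomially many independently perturbed affine functions. Finally, the noise cannot be confined to the nonzero spillovers. We construct sparse spillover networks on which, with high probability, some sequence of profitable switches has length $2^{\Omega(n^{1/4})}$, although every nonzero gain is perturbed.
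\end{abstract}

\section{Introduction}\label{sec:intro}

Whether to release a frontier model is a strategic decision. A team that opens its model gains from the work of the community, but it also helps its rivals. Mladenovic, Courville and Gidel~\cite{MCG} capture this tension in a game in which each team maximizes its lead over its strongest competitor. They use the pure Nash equilibria of the game to explain when and why open-sourcing occurs. They compute equilibria by mixed-integer programming, and they give an NP-hardness argument for deciding whether there is an equilibrium other than the all-closed profile.

An equilibrium explains behavior only if the teams can get there. Teams in a race do not solve a joint program. Each one changes its release policy when the change pays, and that may give another team a reason to change. We ask whether this process stops after a reasonable number of steps.

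In the worst case it need not. We show that it does as soon as the spillovers between teams carry a little noise.

\medskip\noindent\textbf{Our assumptions:}

We keep the payoffs of~\cite{MCG} and scale the gains to $[-1,1]$. Teams move one at a time, in any order, and may make any strictly profitable change. Actions are either binary or taken from a finite, evenly spaced set of openness levels. We use smoothed analysis~\cite{ST} in its bounded-density form~\cite{BV}. For every ordered pair of teams, an adversary chooses a density bounded by $\phi$, and the spillovers are drawn independently from these densities. For example, the adversary may fix each spillover up to a uniform error in an interval of length $1/\phi$. No other parameter needs to be random.

\medskip\noindent\textbf{Our contributions:}

Our main result is that, under these assumptions, \emph{every} sequence of profitable moves is short (Theorem~\ref{thm:main}). With $n$ teams and binary actions, the longest one has expected length $O(\phi n^{22})$. The bound holds simultaneously for all baseline positions. With more levels of openness it grows polynomially in the number of levels.

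The starting point is an elementary observation: a profitable move never raises a certain maximum of $n$ affine functions (Lemma~\ref{lem:frontier}). The difficulty is that, when the lead changes hands, this maximum can fall by an arbitrarily small amount, with or without noise. We must rule out long runs of such near-ties. We do so by proving that near-level sets of $m$ independently perturbed linear functions, wherever the levels are placed, are unlikely to link up into a connected set of more than $m^3$ points (Theorem~\ref{thm:cluster}). The proof describes a minimal counterexample by a short code. Minimality ensures that the part already described is small, so it can be crossed with a single pointer however many moves the crossing takes.

This theorem is not specific to the race. It gives a smoothed polynomial bound for local search with moves of constant size on a maximum, a median, or any other selection of polynomially many independently perturbed affine functions (Corollary~\ref{cor:local}).

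Finally, we show two limits of the main result. If spillovers outside a sparse network remain exactly zero, then sequences of length $2^{\Omega(n^{1/4})}$ can survive the perturbation of all other parameters (Theorem~\ref{thm:sparse}). And the factor $\phi$ cannot be replaced by a smaller power of $\phi$ (Corollary~\ref{cor:phi}).

\section{Related Work}\label{sec:related}

\noindent\textbf{AI Race Related Work}

Game-theoretic work on the AI race includes the study of safety precautions by Armstrong et al.~\cite{ABS} and of collective action by Askell et al.~\cite{ABH}. Raman et al.~\cite{RFC} study pure equilibria of investment in leaderboard performance. Our game is that of~\cite{MCG}, which does not analyze dynamics.

\medskip\noindent\textbf{Smoothed Local Search Related Work}

The closest earlier arguments concern the FLIP algorithm for Max-Cut. Etscheid and R\"oglin~\cite{ER} proved a quasi-polynomial smoothed bound, which Chen et al.~\cite{CGVYZ} improved. Angel et al.~\cite{ABPW} proved a polynomial bound on complete graphs. Boodaghians et al.~\cite{BKM} carried these methods to network coordination games. We take two ideas from this line of work. One is to compare two occurrences of the same object, which eliminates the unknown starting state. The other is to bound the probability of many small improvements by the rank of the resulting linear forms.

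Giannakopoulos et al.~\cite{GGM} give a general tool for objectives that are linear in the random coefficients, and apply it to congestion games. It shows that every single step is likely to make noticeable progress. Our objective is not linear in the coefficients, and its single steps have no such guarantee. Rohwedder et al.~\cite{RSV} prove a smoothed polynomial bound for one min--max problem, makespan scheduling on identical machines.

Michel and Scott~\cite{MS} combine random subset sums~\cite{Lueker,dC} with a binary counter to obtain a superpolynomial smoothed lower bound for 3-FLIP. Our lower bound follows that plan, with a different gadget that moves only one team at a time.

\medskip\noindent\textbf{Potential and Encoding Related Work}

Lemma~\ref{lem:frontier} is an argument of the lexicographic kind familiar from load balancing games~\cite{EKM}. Reconstructing a witness from a short description and from part of the random input is an idea used by Moitra and O'Donnell~\cite{MO} to count Pareto optima. What we add is an induction in which the size bound being proved is also what keeps the description short.

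\section{Model}\label{sec:model}

There are $n\ge2$ teams. Fix an integer $q\ge1$. Team $i$ chooses $a_i\in\{0,1/q,\dots,1\}$, where $0$ is closed source and $1$ is open source. The case $q=1$ is the discrete model of~\cite{MCG}. Larger $q$ allows partial releases, such as open weights.

Let $d_i$ be the baseline position of team $i$ and $\delta_i$ its gain from the community when it opens. Let $\Delta_{ij}$ be the \emph{spillover} that team $j\ne i$ receives when team $i$ opens. Positions and utilities are
\[
\mu_i(\mathbf a)=d_i+\delta_ia_i+\sum_{j\ne i}\Delta_{ji}a_j,
\qquad
u_i(\mathbf a)=\mu_i(\mathbf a)-\max_{j\ne i}\mu_j(\mathbf a).
\]
A team \emph{leads} at $\mathbf a$ if no team has a higher position. An \emph{improving move} is a change of action by one team that strictly raises its utility. An \emph{improving path} is a sequence of profiles joined by improving moves, and its length is the number of moves. A pure Nash equilibrium is a profile with no improving move.

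\medskip\noindent\textbf{Smoothed races.}
In a \emph{$\phi$-smoothed race}, the gains $\delta_i\in[-1,1]$ are fixed arbitrarily. The spillovers $\Delta_{ij}$ are independent random variables in $[-1,1]$, each with a density bounded by $\phi$. Necessarily $\phi\ge1/2$. After the spillovers are drawn, let
\[
T=\text{the greatest length of an improving path, over all }\mathbf d\in\R^n .
\]
A bound on $T$ covers every starting profile and every rule for choosing moves.

\medskip\noindent\textbf{Frontier form.}
Subtracting the same quantity from all positions changes no utility. Define
\begin{equation}\label{eq:net}
x_j(\mathbf a)=\mu_j(\mathbf a)-\sum_i\delta_ia_i
=d_j+\sum_{i\ne j}(\Delta_{ij}-\delta_i)a_i ,
\end{equation}
and call $F(\mathbf a)=\max_jx_j(\mathbf a)$ the \emph{frontier}. The leaders are the teams that attain this maximum. Note that $x_j$ does not depend on $a_j$. Throughout, $[m]=\{1,\dots,m\}$.

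\section{Nash Equilibrium - Noise on All Spillovers}\label{sec:dense}

We first show that improving paths end. We then prove the theorem on near-ties and use it to bound their length.

\subsection{The Existence of Pure Nash Equilibrium}

A \emph{stage} of an improving path is a maximal run of consecutive profiles with the same frontier.

\begin{lemma}[Frontier Descent]\label{lem:frontier}
Fix any real parameters. A move of team $i$ is improving if and only if it lowers $\max_{j\ne i}x_j$. Along an improving path, $F$ never increases. Every stage has a team that leads throughout the stage and makes all moves within it. Consequently, a stage has at most $q+1$ profiles, no profile is repeated, and a pure Nash equilibrium exists.
\end{lemma}

\begin{proof}
We have $u_i=x_i-\max_{j\ne i}x_j$, and $x_i$ does not depend on $a_i$. This gives the first claim.

Suppose that $i$ improves from $\mathbf a$ to $\mathbf a'$. Then $x_j(\mathbf a')<F(\mathbf a)$ for all $j\ne i$, while $x_i(\mathbf a')=x_i(\mathbf a)\le F(\mathbf a)$. Hence $F(\mathbf a')\le F(\mathbf a)$. Equality holds exactly when $i$ leads at $\mathbf a$, and then $i$ is the only leader at $\mathbf a'$. The next move within the same stage, if there is one, is therefore also by $i$. For a stage with one profile, take any leader.

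Within a stage, the utility of the moving team strictly increases and the other actions are fixed, so it never repeats an action. Different stages have different frontiers. Thus no profile is repeated, and a maximal improving path ends at an equilibrium.
\qed
\end{proof}

The authors of~\cite{MCG} suggest extending their hardness result to the existence of any pure equilibrium. By Lemma~\ref{lem:frontier}, that decision problem always has the answer yes. The lemma bounds $T$ only by $(q+1)^n$.

\subsection{Near-Ties Among Random Linear Functions}\label{sec:clusters}

This subsection does not refer to the game. Let $G$ be an undirected graph on $\Z^n\times[m]$ whose degrees are at most $\Gamma$, a positive integer. Assume that $G$ is invariant under the translations $(p,j)\mapsto(p+z,j)$ for $z\in\Z^n$. We call $j$ the \emph{label} of the vertex $(p,j)$. In the race, $p$ will record a profile and $j$ its leader.

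A \emph{cluster} is a finite nonempty set $S$ of vertices that induces a connected subgraph. Write $S_j=\{p:(p,j)\in S\}$, and let $\aff$ denote the affine hull. Define
\[
s(S)=|\{j:S_j\ne\emptyset\}|,\qquad
r(S)=\sum_{j:S_j\ne\emptyset}\dim\aff S_j,\qquad
D(S)=s(S)+r(S).
\]
Call $S$ \emph{overdetermined} if $2r(S)\ge s(S)$. Given $c_1,\dots,c_m\in\R^n$, the \emph{width} of $S$ is
\[
\max\bigl\{|\langle c_j,p-p'\rangle| : j\in[m],\ p,p'\in S_j\bigr\}.
\]
Width compares only vertices with the same label, so it is unaffected by adding a constant to any of the linear functions. The width, $s$, $r$ and $D$ are translation invariant, and none of them increases on passing to a subcluster.

\begin{lemma}[Size of a Cluster]\label{lem:size}
If no subcluster of a cluster $S$, including $S$ itself, is overdetermined, then $|S|\le(s(S)-1)^3+1\le m^3$.
\end{lemma}

\begin{proof}
Put $e=|S|-1$ and $\sigma=s(S)-1$. We show by induction on $e$ that $\sigma\ge e^{1/3}$. The case $e=0$ is clear. If $e=1$, the two vertices have different labels, since otherwise $s=r=1$ and $S$ is overdetermined.

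Let $e\ge2$. A spanning tree of $S$ can be split into two subtrees that share exactly one vertex and have $e_1,e_2\ge e/3$ edges, with $e_1+e_2=e$. Indeed, each branch at a centroid has at most $\lfloor(e+1)/2\rfloor\le2e/3$ edges. Take a branch with at least $e/3$ edges if there is one. Otherwise, collect branches until their total first reaches $e/3$.

Let the subtrees use $\sigma_1+1$ and $\sigma_2+1$ labels. A label used by both is either the label of the shared vertex or is carried by two different vertices. In the second case it contributes at least $1$ to $r(S)$. Hence $\sigma_1+\sigma_2\le\sigma+r(S)$. Since $S$ is not overdetermined, $2r(S)\le\sigma$. By induction and concavity,
\[
\tfrac32\sigma\ \ge\ \sigma_1+\sigma_2\ \ge\ e_1^{1/3}+e_2^{1/3}
\ \ge\ \Bigl[(\tfrac13)^{1/3}+(\tfrac23)^{1/3}\Bigr]e^{1/3}\ \ge\ \tfrac32e^{1/3}.
\]
This completes the induction.
\qed
\end{proof}

We also need the usual rank bound for random linear forms, in a version that lets each form depend on the values of the earlier ones.

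\begin{lemma}[Adaptive Queries]\label{lem:adaptive}
Let $X\in\R^N$ have independent coordinates with densities bounded by $\phi$. A deterministic procedure asks queries $z_1,z_2,\ldots\in\Z^N$ and receives the answers $\langle X,z_t\rangle$. Each query, and the decision to stop, is a Borel function of the earlier answers. Each query is linearly independent of the earlier queries. Then the probability that there are at least $r$ queries and that the first $r$ answers lie in $[-\eps,\eps]$ is at most $(2\eps\phi)^r$.
\end{lemma}

\begin{proof}
Fix an integer $r\times N$ matrix $Z$ of rank $r$. Some $r$ of its columns have a determinant of absolute value at least $1$. Conditioning on the other coordinates of $X$ shows that $ZX$ has a density bounded by $\phi^r$.

Let $B_Z$ be the set of $y\in[-\eps,\eps]^r$ such that the procedure, when fed the answers $y$, asks the rows of $Z$ as its first $r$ queries. The answers determine the queries, so the Borel sets $B_Z$ are disjoint. The probability in question is at most
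\[
\sum_Z\Pr[ZX\in B_Z]\le\phi^r\sum_Z\operatorname{vol}(B_Z)\le(2\eps\phi)^r,
\]
as claimed.
\qed
\end{proof}

\begin{theorem}[Clusters of Near-Ties Are Small]\label{thm:cluster}
Suppose that the $nm$ entries of $c_1,\dots,c_m$ are independent and have densities bounded by $\phi$. For every $\eps>0$,
\[
\Pr\bigl[\text{some cluster of width at most $\eps$ has more than $m^3$ vertices}\bigr]
\le400\,\Gamma^3m^{11}\phi\,\eps .
\]
\end{theorem}

\begin{proof}
Put $\eta=\eps/(2m)$ and $\eps_D=2\eps-D\eta$ for $0\le D\le2m$. These numbers decrease from $2\eps$ to $\eps$. We define a family of codes and show that it is unlikely that any of them succeeds. We then show that a large cluster of small width yields a successful code.

\medskip\noindent\textbf{Codes:}
Let $1\le s\le2r$ and $D=s+r\le2m$. A \emph{code of type $(s,r)$} consists of a label $j_1$, a list of $D-1$ \emph{pointers} in $[\Gamma m^3]$, and a list of $s$ \emph{offsets} in $\{0,\dots,4m\}$. Its \emph{root} is the vertex $(0,j_1)$.

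\medskip\noindent\textbf{Decoder:}
The decoder reads a code and sees $c_1,\dots,c_m$ only through queries. For each label $j$ that it has met, it stores:
\begin{itemize}
\item an anchor $p_j\in\Z^n$ and an affine subspace $A_j\subseteq\R^n$ containing $p_j$;
\item the restriction to $A_j$ of the function $g_j(p)=\langle c_j,p-p_j\rangle$;
\item a closed interval $I_j$ of length $\eps_{D-1}$.
\end{itemize}
A vertex $(p,j)$ is \emph{known} if $j$ has been met, $p\in A_j$ and $g_j(p)\in I_j$. Let $U$ be the component of the root in the subgraph induced by the known vertices. If the root is not known, let $U=\emptyset$.

The decoder runs for at most $D$ rounds. In the first round it selects the root. In each later round it halts unless $1\le|U|\le m^3$. It then lists, in lexicographic order, the at most $\Gamma m^3$ vertices outside $U$ that are adjacent to $U$, and selects one using the next pointer. In every round, the selected vertex $(p,j)$ is processed as follows.
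\begin{enumerate}
\item If $j$ has not been met, read the next offset $h$. Set $p_j=p$, $A_j=\{p\}$ and $I_j=[-h\eta,\,-h\eta+\eps_{D-1}]$.
\item If $j$ has been met and $p\notin A_j$, query $\langle c_j,p-p_j\rangle$. Replace $A_j$ by $\aff(A_j\cup\{p\})$. The answer determines $g_j$ on the enlarged subspace.
\item Otherwise, halt.
\end{enumerate}
The decoder also halts if a pointer is out of range or the offsets run out. The code \emph{succeeds} if the decoder makes at least $r$ queries and the first $r$ answers lie in $[-2\eps,2\eps]$.

\medskip\noindent\textbf{Success is unlikely:}
Fix a code. To compute $U$, or to find that it is too large, the decoder tests finitely many linear inequalities in the earlier answers. Its queries, viewed as vectors in $\Z^{nm}$, are linearly independent: different labels use disjoint coordinates, and each query for label $j$ enlarges $A_j$. By Lemma~\ref{lem:adaptive}, the code succeeds with probability at most $(4\eps\phi)^r$.

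There are at most $(\Gamma m^3)^{s+r}(5m)^s$ codes of type $(s,r)$. Summing over $s\le2r$ gives at most $2(25\,\Gamma^3m^{11})^r$ codes for each $r$. Put $\rho=100\,\Gamma^3m^{11}\phi\eps$. We may assume $\rho\le1/2$, since otherwise the theorem is trivial. Then some code succeeds with probability at most $2\sum_{r\ge1}\rho^r\le4\rho$, which is the claimed bound.

\medskip\noindent\textbf{A minimal cluster:}
Now fix $c_1,\dots,c_m$ for which some cluster of width at most $\eps$ has more than $m^3$ vertices. It remains to find a successful code. Call a cluster $S$ \emph{narrow} if $D(S)\le2m$ and its width is at most $\eps_{D(S)}$.

By Lemma~\ref{lem:size}, the large cluster has an overdetermined subcluster. Let $S^\circ$ be one that is minimal under inclusion. It has at least two vertices. Deleting a leaf of a spanning tree lowers $r$ by at most $1$ and leaves a cluster that is not overdetermined. So $r(S^\circ)\le(m-1)/2+1\le m$ and $D(S^\circ)\le2m$. Its width is at most $\eps$, so $S^\circ$ is narrow.

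Among \emph{all} narrow overdetermined clusters in $G$, choose $S$ with the smallest value of $D(S)$. Write $s,r,D$ for its parameters. Then:
\begin{equation}\label{eq:minimal}
\text{if a cluster $S'$ has $D(S')<D$ and width at most $\eps_{D-1}$, then $|S'|\le m^3$.}
\end{equation}
Indeed, every subcluster of such an $S'$ is narrow and has a smaller value of $D$ than $S$. So none of them is overdetermined, and Lemma~\ref{lem:size} applies.

\medskip\noindent\textbf{A successful code:}
Translate $S$ so that it contains a vertex $(0,j_1)$. We build a code of type $(s,r)$ with this root, round by round, so that the decoder selects only vertices of $S$.

When a label $j$ is first met, its anchor lies in $S_j$. Let $\theta=\min_{p\in S_j}g_j(p)$. Then $-2\eps\le\theta\le0$ and $g_j(S_j)\subseteq[\theta,\theta+\eps_D]$. Use the offset $h=\lceil-\theta/\eta\rceil\le4m$. Since $\eps_{D-1}=\eps_D+\eta$, we get $g_j(S_j)\subseteq I_j$. Hence a vertex $(p,j)$ of $S$ is known exactly when $j$ has been met and $p\in A_j$. In particular, the root is known after the first round.

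Suppose that $t$ rounds are complete, with $1\le t<D$. Each round adds one label or one dimension, so $\sum_j(1+\dim A_j)=t$, where the sum is over the labels met. Every cluster $S'\subseteq U$ thus has $D(S')\le t<D$ and width at most $\eps_{D-1}$. By~\eqref{eq:minimal}, the connected set $U$ contains no cluster of $m^3+1$ vertices. Hence $|U|\le m^3$.

Also $S\not\subseteq U$, because $D(S)>t$. Since $S$ is connected and contains the root, some vertex $(p,j)\in S\setminus U$ is adjacent to $U$. This vertex is not known, or it would belong to $U$. So either $j$ has not been met or $p\notin A_j$. Let the next pointer select it. Round $t+1$ is then completed.

After $D$ rounds we have $\sum_j(1+\dim A_j)=D$ and $A_j\subseteq\aff S_j$. So all $s$ labels have been met and exactly $r$ queries have been made. The absolute value of each answer is at most the width of $S$, which is at most $2\eps$. The code succeeds.
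\qed
\end{proof}

\subsection{Complexity of Reaching Pure Nash Equilibrium - Noise on All Spillovers}

\begin{theorem}[Smoothed Polynomial Convergence]\label{thm:main}
There is an absolute constant $C$ such that, in every $\phi$-smoothed race with $n$ teams and actions $\{0,1/q,\dots,1\}$,
\[
\Pr[T\ge t]\le\frac{C\phi\,q^{11}n^{21}}{t}\qquad\text{for all }t>0 .
\]
Moreover, $\E[T]=O\bigl(\phi\,q^{11}n^{22}\log(q+1)\bigr)$. For binary actions, $\E[T]=O(\phi n^{22})$.
\end{theorem}

\begin{proof}
We apply Theorem~\ref{thm:cluster} with $m=n$.

\medskip\noindent\textbf{Linear functions:}
For $i\ne j$, let the $i$-th entry of $c_j$ be $(\Delta_{ij}-\delta_i)/q$. Let the $j$-th entry of $c_j$ be an auxiliary independent variable, uniform on $[-1,1]$. All entries are independent and have densities bounded by $q\phi$.

\medskip\noindent\textbf{Graph:}
Join distinct vertices $(p,j)$ and $(p',j')$ if $p'-p\in\{-q,\dots,q\}^n$ and $p'-p$ has at most one nonzero entry outside the coordinates $j,j'$. This graph is translation invariant. Its degrees are at most
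\[
n(2q+1)^2\bigl(1+2q(n-1)\bigr)\le18q^3n^2=:\Gamma .
\]

\medskip\noindent\textbf{From stages to vertices:}
Take any $\mathbf d$ and any improving path. For each stage, let $\ell$ be the leader given by Lemma~\ref{lem:frontier}. Let $p$ be the vector $q\mathbf a$ with its $\ell$-th entry replaced by $0$, where $\mathbf a$ is any profile of the stage. Only $\ell$ moves within the stage, so $p$ is well defined. By~\eqref{eq:net}, the frontier of the stage is
\begin{equation}\label{eq:stage}
d_\ell+\langle c_\ell,p\rangle .
\end{equation}
Different stages have different frontiers, so they give different vertices $(p,\ell)$. Consecutive stages are separated by one move, so their vertices are adjacent.

The stages whose frontiers lie in a given interval of length $\eps$ are consecutive. If there are any, their vertices form a cluster. By~\eqref{eq:stage}, its width is at most $\eps$.

\medskip\noindent\textbf{Counting moves:}
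Each $x_j$ varies by at most $2n$ over all profiles, and hence so does $F$. Let $N$ be a positive integer and put $\eps=2n/N$. The range of $F$ is covered by $N$ intervals of length $\eps$. Outside the event of Theorem~\ref{thm:cluster}, which does not involve $\mathbf d$, each interval accounts for at most $n^3$ stages. Each stage has at most $q+1$ profiles. Therefore
\[
\Pr\bigl[T\ge(q+1)n^3N\bigr]
\le400\,(18q^3n^2)^3\,n^{11}\,q\phi\cdot\frac{2n}{N}
=O\Bigl(\frac{\phi\,q^{10}n^{18}}{N}\Bigr).
\]
For $t\ge(q+1)n^3$, the choice $N=\lfloor t/((q+1)n^3)\rfloor$ gives the tail bound. For smaller $t$, the claimed bound exceeds $1$ once $C\ge4$. Finally, $T<(q+1)^n$ by Lemma~\ref{lem:frontier}. Summing the tail bound over the integers $1\le t<(q+1)^n$ gives the bound on $\E[T]$.
\qed
\end{proof}

The theorem supports the use of pure equilibria as a description of the race, since reaching one takes no solver and no coordination. Because $T$ is a maximum over all $\mathbf d$, the same bound applies each time internal progress reshuffles the ranking. A policy that changes the gains $\delta_i$ within $[-1,1]$ is also covered, provided that it is chosen independently of the noise.

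If the all-closed profile is not an equilibrium, then the equilibrium reached is non-trivial in the sense of~\cite{MCG}. If it is an equilibrium, the theorem does not decide whether another one exists.

\medskip\noindent\textbf{Local Search Beyond the Race}

Theorem~\ref{thm:cluster} does not ask how the label of a point is chosen. It therefore applies to more than maxima.

\begin{corollary}[Piecewise Affine Local Search]\label{cor:local}
Let $c_1,\dots,c_m\in[-1,1]^n$ have independent entries with densities bounded by $\phi$. After they are drawn, choose any $b\in\R^m$, any $\mathcal X\subseteq\{0,1\}^n$ and any $f:\mathcal X\to\R$ such that
\[
f(p)\in\{b_j+\langle c_j,p\rangle:j\in[m]\}\qquad\text{for all }p\in\mathcal X .
\]
Let $T_\kappa$ be the greatest length, over all these choices, of a path in $\mathcal X$ whose steps change at most $\kappa$ bits and strictly decrease $f$. Then
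\[
\E[T_\kappa]=O\bigl(\phi\,m^{18}(2n+1)^{3\kappa+2}\bigr).
\]
\end{corollary}

\begin{proof}
Join distinct vertices $(p,j)$ and $(p',j')$ if $\|p-p'\|_1\le\kappa$. We may take $\Gamma=m(2n+1)^\kappa$. Label each point of a path by an index $j$ that gives its value. Each affine function varies by at most $n$ on $\{0,1\}^n$, so the values of $f$ are covered by $mN$ intervals of length $n/N$. The points of the path with values in one interval form a cluster of width at most $n/N$. By Theorem~\ref{thm:cluster},
\[
\Pr[T_\kappa\ge m^4N]\le400\,m^{14}(2n+1)^{3\kappa}\phi\,n/N
\]
for every positive integer $N$. Since $T_\kappa<2^n$, summing the tail as above gives the result.
\qed
\end{proof}

For example, consider a binary optimization problem with $m$ independently perturbed cost scenarios. The corollary covers local search for the worst-case cost, where $f$ is the maximum and $b=0$. It also covers the worst-case regret, where $-b_j$ is the optimal cost in scenario $j$. The second example uses the freedom to choose $b$ after the draw.

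\section{Nash Equilibrium - Sparse Spillovers}\label{sec:sparse}

Theorem~\ref{thm:main} perturbs the spillover of every pair. One might prefer a model in which teams with unrelated technologies exchange exactly nothing. We show that the theorem fails in that model, even with nonnegative gains.

\subsection{Random Subset Sums}

We use a theorem of Lueker~\cite{Lueker}; see also~\cite[Theorem~1]{dC}. There is a constant $C_0>0$ with the following property. Let $0<\xi<1/3$ and $K\ge C_0\log(1/\xi)$, and take $K$ independent variables uniform on $[-1,1]$. Then, with probability at least $1-\xi$, every number in $[-1/2,1/2]$ is within $\xi$ of a subset sum of these variables.

\begin{lemma}[Dense Subset Sums]\label{lem:subset}
For such $\xi$ and $K$, let $Y_1,\dots,Y_{10K}$ be independent and uniform on $[0,1]$. With probability at least $1-\xi-e^{-K}$, the family is \emph{dense}, meaning that every number in $[K,2K]$ is within $\xi$ of one of its subset sums.
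\end{lemma}

\begin{proof}
Give $Y_1,\dots,Y_K$ independent uniform signs, which makes them uniform on $[-1,1]$. Let $y\in[0,K]$ be the sum of those $Y_i$ that receive a minus sign. Adding $y$ to a subset sum of the signed variables gives a subset sum of $Y_1,\dots,Y_K$. So, with probability at least $1-\xi$, these subset sums approximate all of $[y-1/2,y+1/2]$ within $\xi$.

By Hoeffding's inequality, the other $9K$ variables sum to at least $2K$ with probability at least $1-e^{-K}$. Their partial sums start at $0$ and have gaps of at most $1$. Hence, for every $z\in[K,2K]$, some partial sum is within $1/2$ of $z-y\in[0,2K]$. Combining the two groups approximates $z$ within $\xi$.
\qed
\end{proof}

\subsection{Complexity of Reaching Pure Nash Equilibrium - Sparse Spillovers}

\begin{theorem}[Long Paths on Sparse Networks]\label{thm:sparse}
For every sufficiently large $k$, there are $n=\Theta(k^4)$ teams and a set $E$ of at most $2n$ ordered pairs with the following property. Each $\delta_i$, and each $\Delta_{ij}$ with $(i,j)\in E$, is drawn independently and uniformly from a specified subinterval of $[0,1]$ of length at least $1/n$. All other spillovers are zero. Then, with probability $1-2^{-\Omega(k)}$, for every $\mathbf d\in[0,1]^n$ the race with binary actions has an improving path of length at least $2^k$.
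\end{theorem}

\begin{proof}
Put $\xi=2^{-k}k^{-5}$, $\eta=3\xi$ and $K=\lceil C_0\log(1/\xi)\rceil=\Theta(k)$.

\medskip\noindent\textbf{Game Construction:}
There are four kinds of teams.
\begin{itemize}
\item \emph{Counter teams} form $k$ blocks of $10K$ teams each.
\item \emph{Flag teams} are $f_1,g_1,\dots,f_k,g_k$. Counter and flag teams are called \emph{movers}. There are $N=10Kk+2k=\Theta(k^2)$ movers.
\item There is one \emph{contender} for the empty set, and one for each set of at most two movers that includes a flag. We name a contender by its set $R$.
\item Each contender has $10K$ \emph{suppliers} of its own.
\end{itemize}
There are $\Theta(k^3)$ contenders, so $n=\Theta(k^4)$. Contender $R$ receives a spillover uniform on $[1/2,1]$ from each member of $R$, and a spillover uniform on $[0,1]$ from each of its suppliers. These pairs form $E$, so $|E|\le2n$. Every $\delta_i$ is uniform on $[0,\beta]$, where $\beta=1/(4N)\ge1/n$.

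By Lemma~\ref{lem:subset} and a union bound, all of the following hold with probability $1-2^{-\Omega(k)}$:
\begin{enumerate}
\item in each block, the numbers $\delta_i/\beta$ are dense;
\item for each contender, the spillovers from its suppliers are dense;
\item every mover has $\delta_i\ge\eta$.
\end{enumerate}
Fix such an outcome and any $\mathbf d\in[0,1]^n$. Only movers will change their actions. For a set $Q$ of movers, write $\delta(Q)=\sum_{i\in Q}\delta_i$.

\medskip\noindent\textbf{Counter Teams:}
In block $h$, choose subsets $B_h^0$ and $B_h^1$ such that $\delta(B_h^0)/\beta$ is within $\xi$ of $K$ and $\delta(B_h^1)/\beta$ is within $\xi$ of $K+2^{h-k}$. A binary number $b\in\{0,1\}^k$, with least significant bit $b_1$, is represented by opening exactly the movers in $\bigcup_hB_h^{b_h}$.

An \emph{increment of type $h$} changes bit $h$ from $0$ to $1$ and all lower bits from $1$ to $0$. Let $P$ and $P'$ be the sets of open movers before and after it. For large $k$,
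\begin{equation}\label{eq:gain}
\delta(P')-\delta(P)\ \ge\ \beta\,(2^{1-k}-2k\xi)\ \ge\ \beta2^{-k}\ \ge\ N\eta .
\end{equation}

\medskip\noindent\textbf{Flag Teams:}
The sets $P'\setminus P=\{v_1,\dots,v_\alpha\}$ and $P\setminus P'=\{w_1,\dots,w_\gamma\}$ depend only on $h$. Fix their orders once for each $h$. Carry out the increment by opening $f_h,v_1,\dots,v_\alpha,g_h$ in this order, and then closing $f_h,w_\gamma,\dots,w_1,g_h$ in this order. This takes $L=\alpha+\gamma+4\le N$ moves. Let $Q_0=P,Q_1,\dots,Q_L=P'$ be the successive sets of open movers.

Put $R_0=R_L=\emptyset$, and let $R_1,\dots,R_{L-1}$ be the list
\[
\{f_h\},\ \{f_h,v_1\},\dots,\{f_h,v_\alpha\},\ \{f_h,g_h\},\ \{g_h,w_\gamma\},\dots,\{g_h,w_1\},\ \{g_h\}.
\]
Call a contender \emph{used} if it is some $R_t$ for some type $h$. We have $R_t\subseteq Q_t$. The sets $Q_t$ grow until $t=\alpha+2$ and then shrink. Before this peak, $Q_t$ contains no later set of the displayed list, and after the peak it contains no earlier one. Hence, for $0<t,t'<L$,
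\begin{equation}\label{eq:nested}
R_{t'}\subseteq Q_t\quad\Longrightarrow\quad Q_{t'}\subseteq Q_t\ \text{ and }\ |Q_t\setminus Q_{t'}|=|t-t'| .
\end{equation}

\medskip\noindent\textbf{Contenders:}
Give each used contender a \emph{height}:
\[
H(\emptyset)=0,\qquad H(R_t)=\delta(Q_t)-\delta(Q_0)-t\eta\quad(0<t<L).
\]
This is well defined. A nonempty used set determines $h$ and $t$, and $\delta(Q_t)-\delta(Q_0)$ does not depend on the bits above $h$.

All heights lie in $[0,1/4]$. The upper bound follows from $\delta(Q_t)\le N\beta$. For $t\le\alpha+2$, the lower bound follows from $\delta_i\ge\eta$. For larger $t$, it follows from $Q_t\supseteq P'$ and~\eqref{eq:gain}.

Among the used sets contained in $Q_t$, the set $R_t$ has the greatest height. For $t=0$ and $t=L$, all flags are closed and only $\emptyset$ qualifies. For $0<t<L$, the flags of other types are closed, so the candidates are $\emptyset$ and sets $R_{t'}$ of type $h$. For the latter, \eqref{eq:nested} gives
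\[
H(R_t)-H(R_{t'})=\delta(Q_t\setminus Q_{t'})-(t-t')\eta\ge0 .
\]

\medskip\noindent\textbf{Suppliers:}
Keep all contenders closed, as well as the suppliers of unused contenders. Put $M=K+3$. For each used contender $R$, keep open exactly a fixed subset of its suppliers whose spillovers sum to within $\xi$ of
\[
M+H(R)-d_R-\sum_{i\in R}\Delta_{iR}\ \in\ [K,2K].
\]
When all members of $R$ are open, its position is within $\xi$ of $M+H(R)$. When some member is closed, its position is at most $M+1/4+\xi-1/2<M-\xi$. Every team that is not a used contender has position at most $3$. So, when the set of open movers is $Q_t$, only contenders lead and
\[
\bigl|\max\nolimits_j\mu_j-M-H(R_t)\bigr|\le\xi .
\]

\medskip\noindent\textbf{Every Move Is Improving:}
Let $M'$ be $M$ minus the sum of $\delta_i$ over the open suppliers. By~\eqref{eq:net}, the frontier at $Q_t$ is within $\xi$ of $M'+H(R_t)-\delta(Q_t)$. For $t<L$, this number equals $M'-\delta(Q_0)-t\eta$. For $t=L$, it is at most $M'-\delta(Q_0)-L\eta$ by~\eqref{eq:gain}. Thus every move lowers $F$ by at least $\eta-2\xi=\xi$.

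The mover $i$ leads neither before nor after its move, so $\max_{j\ne i}x_j=F$ at both profiles. By Lemma~\ref{lem:frontier}, the move is improving. Counting from $0$ to $2^k-1$ gives an improving path with at least $4(2^k-1)\ge2^k$ moves.
\qed
\end{proof}

In particular, without noise there is no polynomial bound on the length of improving paths. The same construction shows that the exponent of $\phi$ in Theorem~\ref{thm:main} is optimal.

\begin{corollary}[Dependence on the Noise]\label{cor:phi}
For no constant $c>0$ does a bound $\E[T]\le\operatorname{poly}(n)\,\phi^{1-c}$ hold for all $\phi$-smoothed races with binary actions.
\end{corollary}

\begin{proof}
In the construction above, fix gains $\delta_i$ that satisfy conditions 1 and 3. Draw each spillover outside $E$ independently and uniformly from $[0,\xi/(4n)]$. This is a $\phi$-smoothed race with $\phi=4n/\xi=O(k^92^k)$. At every profile, the new spillovers raise each position by at most $\xi/4$. Each move of the path therefore still lowers $F$, and no mover leads. Condition 2 holds with probability $1-o(1)$, so $\E[T]\ge2^{k-1}$ for large $k$, while $n=O(k^4)$.
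\qed
\end{proof}

\section{Discussion}

When every spillover carries independent noise of inverse polynomial size, teams that keep making profitable changes reach an exact pure equilibrium after polynomially many of them in expectation, whoever moves and in whatever order. When most spillovers are exactly zero, noise in the remaining parameters does not give this guarantee. Small and apparently irrelevant spillovers therefore matter. They make it unlikely that the same teams return to the frontier again and again at almost the same level.

Our results have limits. The exponent of $n$ is large and we have not optimized it, so the bound gives no useful numerical forecast for a race among a handful of teams. It covers finite sets of openness levels and not the continuous model. The lower bound exhibits one long path from a chosen starting profile, and does not show that every order of moves is slow.

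Three questions remain. Which spillover networks have polynomial smoothed convergence? Does a natural order of moves, such as a uniformly random one, converge quickly on every network? And does Theorem~\ref{thm:main} still hold if a regulator chooses the gains $\delta_i$ after observing the spillovers?

\begin{thebibliography}{99}

\bibitem{ABPW} Angel, O., Bubeck, S., Peres, Y., Wei, F.: Local max-cut in smoothed polynomial time. In: STOC (2017). arXiv:1610.04807

\bibitem{ABS} Armstrong, S., Bostrom, N., Shulman, C.: Racing to the precipice: a model of artificial intelligence development. AI \& Society 31(2), 201--206 (2016)

\bibitem{ABH} Askell, A., Brundage, M., Hadfield, G.: The role of cooperation in responsible AI development. arXiv:1907.04534 (2019)

\bibitem{BV} Beier, R., V\"ocking, B.: Random knapsack in expected polynomial time. In: STOC, pp. 232--241 (2003)

\bibitem{BKM} Boodaghians, S., Kulkarni, R., Mehta, R.: Smoothed efficient algorithms and reductions for network coordination games. In: ITCS (2020)

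\bibitem{CGVYZ} Chen, X., Guo, C., Vlatakis-Gkaragkounis, E.V., Yannakakis, M., Zhang, X.: Smoothed complexity of local Max-Cut and binary Max-CSP. In: STOC (2020). arXiv:1911.10381

\bibitem{dC} da Cunha, A., d'Amore, F., Giroire, F., Lesfari, H., Natale, E., Viennot, L.: Revisiting the random subset sum problem. arXiv:2204.13929 (2022)

\bibitem{ER} Etscheid, M., R\"oglin, H.: Smoothed analysis of local search for the maximum-cut problem. ACM Transactions on Algorithms 13(2) (2017)

\bibitem{EKM} Even-Dar, E., Kesselman, A., Mansour, Y.: Convergence time to Nash equilibrium in load balancing. ACM Transactions on Algorithms 3(3) (2007)

\bibitem{GGM} Giannakopoulos, Y., Grosz, A., Melissourgos, T.: On the smoothed complexity of combinatorial local search. arXiv:2211.07547 (2022)

\bibitem{Lueker} Lueker, G.S.: Exponentially small bounds on the expected optimum of the partition and subset sum problems. Random Structures \& Algorithms 12, 51--62 (1998)

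\bibitem{MS} Michel, L., Scott, A.: Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594 (2023)

\bibitem{MCG} Mladenovic, A., Courville, A., Gidel, G.: Why open source? A game-theoretic analysis of the AI race. arXiv preprint (April 2026)

\bibitem{MO} Moitra, A., O'Donnell, R.: Pareto optimal solutions for smoothed analysts. SIAM Journal on Computing 41(5), 1266--1284 (2012)

\bibitem{RFC} Raman, N., Fang, F., Chen, Y.: Strategic competition and convergence in LLM leaderboards. arXiv:2611.09780 (2026)

\bibitem{RSV} Rohwedder, L., Safari, A., Vredeveld, T.: Smoothed analysis of the $k$-swap neighborhood for makespan scheduling. arXiv:2411.17245 (2024)

\bibitem{ST} Spielman, D.A., Teng, S.H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. Journal of the ACM 51(3), 385--463 (2004)

\end{thebibliography}
\end{document}
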